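\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\conv}{\operatorname{conv}}

\title{Exact Lagrangian Duality for Linearly Coupled \texorpdfstring{$M$}{M}-Convex Functions via Congruences of Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

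\maketitle

\begin{abstract}
Pricing the coupling constraints of a separable integer program splits it into independent subproblems, at the expense of a duality gap. We consider $N$ $M$-convex functions coupled by $m$ linear equations with integer coefficients bounded by $\Delta$. We prove that the gap vanishes if the priced equations are still enforced modulo a suitable integer $Q\le(2m\Delta)^{O(m)}$. This bound does not depend on $N$, on the dimensions and domains of the functions, or on their values. The modulus and an optimal price are computable in polynomial time. The dual obtained in this way is the group dual of Bell and Shapiro, with a group of order $(2m\Delta)^{O(m^2)}$. We show that order $(m\Delta)^{\Omega(m^2)}$ is necessary, whichever finite abelian group is used. Both bounds appear to be new even for $0/1$ linear programs, where periodic convexity gives a modulus that is doubly exponential in $m$. The bound on the modulus extends to integrally convex functions of bounded dimension.
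\end{abstract}

\section{Introduction}

$M$-convex functions are among the basic objects of discrete convex analysis (DCA) \citep{murota2003discrete}. They include separable convex costs with a fixed total, linear costs on the bases of a matroid and, up to a sign and a slack coordinate, gross-substitutes valuations. When agents with such costs share goods unit for unit, linear prices support an optimal allocation. This exact duality is lost once the agents consume resources at different rates.

We are concerned with restoring it for the problem
\begin{align}
\Phi(b):=\min_{x_1,\ldots,x_N}~&\sum_{i=1}^N f_i(x_i)\label{eq:problem}\\
\text{s.t.}~&\sum_{i=1}^N A_ix_i=b,\qquad x_i\in\Z^{n_i},\nonumber
\end{align}
where each $f_i$ is $M$-convex with a finite nonempty domain, $b\in\Z^m$, and the $A_i$ are integer matrices with entries of absolute value at most $\Delta\ge1$. We write $f(x):=\sum_if_i(x_i)$, $A:=[A_1\cdots A_N]$ and $\X:=\dom f$. Subscripts of $x$ index agents and superscripts index coordinates. The maximum of a function is always taken over its domain. We assume that the convex relaxation is feasible, that is, $b\in A\conv(\X)$, and set $\Phi(b)=+\infty$ if~\eqref{eq:problem} itself is not.

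\citet{maggiar2026} solve the convex relaxation of~\eqref{eq:problem} and round it by a Shapley-Folkman argument. Their integer point costs no more than the relaxation and violates the coupling by an amount independent of $N$. They leave open the case in which the coupling must hold exactly. We ask how much has to be added to prices to coordinate the agents in that case.

Let $\Lambda\subseteq\Z^m$ be a lattice of finite index. Following \citet{bell1977}, we price the coupling but keep it modulo $\Lambda$:
\begin{align}
L_\Lambda(\lambda):=\min\big\{f(x)+\lambda^\top(b-Ax):\ b-Ax\in\Lambda\big\}\ \le\ \Phi(b).\label{eq:dual}
\end{align}
We call $\Lambda$ \emph{exact} if $\sup_\lambda L_\Lambda(\lambda)=\Phi(b)$, and we call $Q$ an \emph{exact modulus} if $Q\Z^m$ is exact. Exactness passes to sublattices. The choice $\Lambda=\Z^m$ gives the ordinary Lagrangian dual.

The subproblem in~\eqref{eq:dual} still decomposes. Agent $i$ reports the minimum of $f_i(x_i)-\lambda^\top A_ix_i$ for each residue of $A_ix_i$ in the group $\Z^m/\Lambda$, and these tables are combined by min-plus convolution, in any order. The index of $\Lambda$ is the length of a table. We determine how large it has to be.

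\paragraph{Contributions.} Our results are as follows.
\begin{enumerate}
\item \textbf{An exact dual with a small modulus} (Theorem~\ref{thm:main}). Every instance has an exact modulus $Q\le(2m\Delta)^{O(m)}$, which is polynomial in $\Delta$ for fixed $m$. The modulus and an optimal price can be found in polynomial time, although~\eqref{eq:problem} is NP-hard. After a tie-breaking perturbation, every minimizer of the priced problem has zero coupling residual (Corollary~\ref{cor:residual}).
\item \textbf{A matching lower bound} (Theorem~\ref{thm:lower}). For some $0/1$ linear programs, every exact lattice has index $(m\Delta)^{\Omega(m^2)}$. The worst-case order of the smallest group that closes the gap is therefore $2^{\Theta(m^2\log(m\Delta))}$.
\item \textbf{Integrally convex agents} (Theorem~\ref{thm:integral}). For integrally convex $f_i$ in $n$ variables there is an exact modulus $Q\le(c_nm\Delta)^{O(m)}$, where $c_n$ depends only on $n$. Here some dependence on $n$ is unavoidable.
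\end{enumerate}

\paragraph{Motivating Example}

\begin{example}[Weighted Placement]\label{ex:placement}
In the placement problem of \citet{maggiar2026}, agent $i$ is a product whose units are sent to $n$ regions. Each unit uses a positive integer amount $w_i$ of regional capacity, so that $m=n$ and $A_i=w_iI$. Let $\ell$ be the least common multiple of the weights. Corollary~\ref{cor:placement} gives an exact modulus that is polynomial in $n$ and $\ell$, for any number of products and any $M$-convex costs.
\end{example}

\subsection{Background}

\subsubsection{\texorpdfstring{$M$}{M}-Convexity}

Let $\chi_u$ be the $u$-th unit vector. We write $g^{**}$ for the lower convex envelope of a lattice function $g$, and $\mathcal N(x):=\{z\in\Z^n:\lfloor x\rfloor\le z\le\lceil x\rceil\}$.

\begin{definition}[$M$-Convexity]
A function $g:\Z^n\to\R\cup\{+\infty\}$ with nonempty domain is \emph{$M$-convex} if, whenever $x,y\in\dom g$ and $x^u>y^u$, some $v$ with $x^v<y^v$ satisfies
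\begin{align}
g(x-\chi_u+\chi_v)+g(y+\chi_u-\chi_v)\le g(x)+g(y).\label{eq:exchange}
\end{align}
\end{definition}

The coordinate sum is constant on the domain of such a function. We use the following standard facts.

\begin{lemma}[{\citealp[Ch.~6]{murota2003discrete}}]\label{lem:standard}
\leavevmode
\begin{enumerate}
\item[(a)] The following operations preserve $M$-convexity when the result is proper: adding a separable convex function, restricting to a box, direct sum, infimal convolution, and aggregation. Aggregation replaces a group of coordinates by their sum and minimizes over the ways of splitting it.
\item[(b)] Any two minimizers of an $M$-convex function are joined by a sequence of minimizers with steps of the form $\chi_u-\chi_v$.
\item[(c)] An $M$-convex function $g$ is \emph{integrally convex}: every $x\in\conv(\dom g)$ is a convex combination $\sum_z\alpha_zz$ of points of $\mathcal N(x)$ with $\sum_z\alpha_zg(z)=g^{**}(x)$.
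\end{enumerate}
\end{lemma}

Suppose that $\dom g$ is finite and $P>\max g-\min g$. On the integer points of the fixed-sum hyperplane containing $\dom g$, define the \emph{finite extension}
\begin{align}
\tilde g(x):=\min_y\{g(y)+P\|x-y\|_1\}.\label{eq:extension}
\end{align}
It is an infimal convolution of two $M$-convex functions, hence $M$-convex. It equals $g$ on $\dom g$ and is at least $\min g+P>\max g$ elsewhere.

\subsubsection{Group Relaxations, Periodic Convexity and Proximity}

On the duality side, \citet{gomory1965} showed that an integer linear program in standard form reduces to a problem over the finite group of an optimal basis, provided $b$ lies deep in the cone of that basis. \citet{bell1977} developed the dual~\eqref{eq:dual} for $0/1$ linear programs, and proved that enlarging the group finitely many times closes the gap. Their procedure does not come with a bound on the final group in terms of $m$ and $\Delta$. A different exact and decomposable dual, based on redundant nonlinear constraints, is given by \citet{cifuentes2025}.

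The closest quantitative results concern periodic convexity. \citet{eisenbrand2026} for linear objectives, and \citet{ligthart2026} for separable convex ones, show that the value function is convex extensible on every coset of $Q\Z^m$ for a suitable $Q$. Such a $Q$ is an exact modulus. Ligthart obtains $Q=2^{O((\sqrt m\Delta)^m)}$, which is the best earlier bound we know. He also notes that a period valid for all instances must be at least $2^{\Omega(\Delta^m)}$. Our modulus is exponentially smaller because it is chosen for the instance.

On the proximity side, \citet{eisenbrand2020} used the Steinitz lemma to bound the distance between continuous and integer optima of integer linear programs with few rows. \citet{eisenbrand2024} proved a version for matroid bases without costs and left the version with costs open. \citet{liu2026} treat linear costs on matroid bases under a constraint in a finite group. We need a bound for $M$-convex costs as a tool, and prove one in Lemma~\ref{lem:proximity}. Proximity alone does not give exactness, since~\eqref{eq:dual} also ranges over distant points that violate the coupling.

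\section{Two-Stage Construction and Main Result}

\subsection{Overview}

Taking $Q$ large and reusing the multiplier of the relaxation does not work.

\begin{example}
Minimize $x_2$ subject to $2x_1+x_2=1$, with $|x_1|\le U$ and $x_2\in\{0,1\}$. The optimum is $1$. For odd $Q\le U$, the two points with $x_2=0$ and $2x_1=1\pm Q$ show that the dual value is $0$. So the modulus must have the right divisors.

Next minimize $x_2+\varepsilon(x_3+x_4)$ subject to $2x_1+x_2+2x_3+3x_4=1$, with $x_1,x_2\in\{0,1\}$ and $0\le x_3,x_4\le U$. The optimum is again $1$, and the only optimal multiplier of the relaxation is $0$. Yet $L_{Q\Z}(0)\le\varepsilon Q$ for all $Q\le U$. So the price must move as well.
\end{example}

The construction has two stages.
\begin{enumerate}
\item \textbf{Relaxation and slopes (Stage~1).} Solve the convex relaxation, price the objective with its multiplier, and take an integer minimizer $\hat x$ with small residual. For each direction in resource space, record the worst marginal cost of that direction in a large ball around $\hat x$.
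\item \textbf{Price and lattice (Stage~2).} These marginal costs define a polytope of price corrections. Move the price to a central point of it. Choose a basis $B$ greedily from its constraints, preferring those whose slack is small throughout the polytope, and let $\Lambda$ be a dilate of $B\Z^m$.
\end{enumerate}
Residuals in the lattice generated by the first $k$ columns of $B$ can be repaired at a cost comparable to the slack of the $k$-th constraint. A large residual in the $k$-th direction costs a large multiple of the same slack. The slacks may differ by arbitrary factors, but the proof only compares each of them with itself.

\subsection{Directions and Merging}\label{sec:directions}

A \emph{direction set} is a finite set $\A\subset\Z^m\setminus\{0\}$ with $\A=-\A$ that contains the unit vectors. Let $\kappa$ be a positive integer such that every minimal linear dependence among vectors of $\A$ can be written with integer coefficients of absolute value at most $\kappa$. Thus, if $a\in\A$ lies in the span of linearly independent $a_1,\ldots,a_k\in\A$, then
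\begin{align}
qa=\textstyle\sum_jq_ja_j\quad\text{with integers }1\le q\le\kappa,\ |q_j|\le\kappa.\label{eq:circuit}
\end{align}
It follows that every nonsingular $B$ with columns in $\A$ satisfies
\begin{align}
\|B^{-1}a\|_\infty\le\kappa\quad(a\in\A),\qquad\|B^{-1}\beta\|_\infty\le\kappa\|\beta\|_1\quad(\beta\in\R^m).\label{eq:inverse}
\end{align}
If all entries in $\A$ are bounded by $\delta$, Cramer's rule and Hadamard's inequality allow $\kappa\le(\sqrt m\delta)^m$, and also give $|\det B|\le(\sqrt m\delta)^m$.

For problem~\eqref{eq:problem}, let $K:=\sum_in_i$. An \emph{exchange} is a vector $e=\chi_u-\chi_v$ in which $u\ne v$ belong to the same agent. We let $\A$ consist of the signed unit vectors and the nonzero images $Ae$ of exchanges. By~\eqref{eq:inverse} with $B=I$, every $d\in\R^K$ that sums to zero on each agent satisfies
\begin{align}
\|Ad\|_1\le\tfrac12m\kappa\|d\|_1.\label{eq:image}
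\end{align}

To \emph{merge} a set of agents, we take their direct sum and aggregate the coordinates that have equal columns. The result is one $M$-convex agent. Merging leaves the function $\Phi$ unchanged, and hence also
\[
L_\Lambda(\lambda)=\min_{\beta\in b+\Lambda}\{\Phi(\beta)+\lambda^\top(b-\beta)\}.
\]
After merging all agents we have
\begin{align}
K\le(2\Delta+1)^m,\qquad\kappa\le(2\sqrt m\Delta)^m.\label{eq:merged}
\end{align}

\subsection{Stage 1: Slopes and Proximity}

\subsubsection{Slopes on a Ball}

Write $\partial_eg(x):=g(x+e)-g(x)$.

\begin{lemma}[Monotonicity]\label{lem:monotone}
Let $g$ be $M$-convex and finite at all integer points of a fixed-sum hyperplane. Let $x,x'$ be two such points and $e=\chi_u-\chi_v$.
\begin{enumerate}
\item[(a)] $\partial_eg(x)\le\partial_eg(x+e')$ for every $e'$ of the form $\chi_u-\chi_r$ or $\chi_r-\chi_v$.
\item[(b)] $\partial_eg(x')\le\partial_eg(x+te)$ for every integer $t\ge\frac12\|x-x'\|_1$.
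\end{enumerate}
\end{lemma}

\begin{proof}
For (a), assume $e'\ne0$. Apply~\eqref{eq:exchange} to the points $x+e+e'$ and $x$ at coordinate $u$ in the first case, and to $x$ and $x+e+e'$ at coordinate $v$ in the second. Every possible partner gives $g(x+e)+g(x+e')\le g(x)+g(x+e+e')$.

For (b), let $d:=x-x'$ have positive and negative parts $d_+$ and $d_-$. Then
\[
d+te=\rho e+\sum_{r\ne u,v}\big[d_+^r(\chi_r-\chi_v)+d_-^r(\chi_u-\chi_r)\big],\qquad\rho:=t+d^u-\sum_{r\ne u,v}d_-^r.
\]
Since $\|d_-\|_1\le t$, we have $\rho\ge0$. Repeated use of (a) leads from $x'$ to $x+te$.
\end{proof}

In the next two lemmas, $g$ is a sum over the agents of $M$-convex functions with finite domains. For $x\in\dom g$ and an integer $t\ge1$, the \emph{slope} of an exchange $e$ is
\begin{align}
s_e(g;x,t):=\max\{\partial_eg(x'):x'\in\dom g,\ \|x'-x\|_1\le2t\}\in\R\cup\{+\infty\}.\label{eq:slope}
\end{align}
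The next lemma is a relative of the scaling proximity theorem of \citet{moriguchi2002}. Here each exchange may fail to descend at a different point of the ball.

\begin{lemma}[Localization]\label{lem:localization}
If $s_e(g;x,t)\ge0$ for every exchange $e$, then $g$ has a minimizer $y$ with $\|y-x\|_1\le2K^2t$.
\end{lemma}

\begin{proof}
Slopes and minimizers are determined agent by agent, so we may assume a single agent. Let $y$ be a minimizer closest to $x$ in the $\ell_1$ norm. It suffices to show that $y^u-x^u\le Kt$ for all $u$. Suppose that this fails for $u$, and put
\[
S:=\{r:y^r<x^r\},\qquad z:=x+t\sum_{r\in S}(\chi_u-\chi_r).
\]
Then $y^u>z^u$, and $y^v<z^v$ is possible only for $v\in S$. Applying~\eqref{eq:exchange} to the finite extension $\tilde g$ gives $e=\chi_u-\chi_v$ with $v\in S$ and
\[
\partial_e\tilde g(z)\le\tilde g(y)-\tilde g(y-e)<0.
\]
The last inequality holds because $y-e$ is closer to $x$ than $y$ is. By Lemma~\ref{lem:monotone}, every $x'$ in~\eqref{eq:slope} satisfies $\partial_e\tilde g(x')\le\partial_e\tilde g(x+te)\le\partial_e\tilde g(z)<0$. As $\tilde g>\max g$ outside $\dom g$, it follows that $x'+e\in\dom g$ and $\partial_eg(x')<0$. Hence $s_e(g;x,t)<0$, a contradiction.
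\end{proof}

\subsubsection{Proximity}

\begin{lemma}[Proximity]\label{lem:proximity}
Let $x$ minimize $g$. If $\min\{g(y):Ay=b\}$ is feasible, it has an optimal solution $y$ with
\[
\|y-x\|_1\le4K^2(m+1)^3\kappa^3\,(1+\|b-Ax\|_1).
\]
\end{lemma}

\begin{proof}
For $\mu\in\R^m$, let $X_\mu$ be the set of minimizers of $g(z)-\mu^\top Az$. We show that an optimal $y$ is close to some $X_\mu$, and that the points of these sets depend on their images in a Lipschitz way.

\emph{Step~1: Perturbation.} Add $\varepsilon\|z-x\|_1$ to $g(z)$, and then a much smaller linear term $p^\top z$. For small $\varepsilon>0$, the point $x$ remains a minimizer and no new constrained optimum appears. We may choose $p$ so that $A$ is injective on the affine hull of every $X_\mu$. To see this, let $X\subseteq\dom g$ be a set on whose affine hull $A$ is not injective. Fix $d=\sum_{z\in X}\alpha_zz\ne0$ with $\sum_z\alpha_z=0$ and $Ad=0$. If $X=X_\mu$, then the perturbed function satisfies $\sum_z\alpha_zg(z)=0$, which fixes the value of $p^\top d$. So $p$ only has to avoid finitely many hyperplanes.

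\emph{Step~2: A multiplier for the integer optimum.} Let $y$ be optimal, $t:=(m+1)\kappa$, and $s_e:=s_e(g;y,t)$. We claim that some $\mu$ satisfies $\mu^\top Ae\le s_e$ for all exchanges $e$. Otherwise, Farkas' lemma gives $\xi\ge0$, supported on exchanges of finite slope, with $\sum_e\xi_eAe=0$ and $\sum_e\xi_es_e<0$. We may take $\xi$ on an extreme ray of the cone $\{\xi\ge0:\sum_e\xi_eAe=0\}$. Its support is then a minimal dependence, so after scaling $\xi$ is integral with $\sum_e\xi_e\le t$. Apply these exchanges to $y$ one at a time. Each step starts in the ball of~\eqref{eq:slope} and costs at most its slope. The final point satisfies the coupling and is cheaper than $y$, which proves the claim.

Lemma~\ref{lem:localization}, applied to $g(z)-\mu^\top Az$, and~\eqref{eq:image} now give $x'\in X_\mu$ with
\begin{align}
\|x'-y\|_1\le2K^2t,\qquad\|Ax'-b\|_1\le K^2t^2.\label{eq:near}
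\end{align}

\emph{Step~3: Sensitivity of the relaxation.} Let $\beta\in A\conv(\dom g)$. By LP duality, the minimizers of $g^{**}$ subject to $Az=\beta$ lie in $\conv(X_{\mu'})$ for some $\mu'$. By Step~1 there is only one, say $z(\beta)$. Conversely, each point of any $\conv(X_{\mu'})$ is optimal for its own image. Thus $z(\cdot)$ is the inverse of $A$ on each polytope $A\conv(X_{\mu'})$, and in particular $z(Ax)=x$ and $z(Ax')=x'$.

By Lemma~\ref{lem:standard}(b), the linear space parallel to $X_{\mu'}$ has a basis of exchanges. Their images are linearly independent, and extend by unit vectors to a basis of $\R^m$. Hence~\eqref{eq:inverse} gives
\[
\|z(\beta)-z(\beta')\|_1\le2m\kappa\|\beta-\beta'\|_1\qquad\text{for }\beta,\beta'\in A\conv(X_{\mu'}).
\]
Finitely many such polytopes cover the segment from $Ax$ to $Ax'$, so $\|x-x'\|_1\le2t\|Ax-Ax'\|_1$. Together with~\eqref{eq:near}, this yields $\|y-x\|_1\le2K^2t+2t(K^2t^2+\|b-Ax\|_1)$, which implies the stated bound.
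\end{proof}

\subsection{Stage 2: Price and Lattice}

We isolate the properties that Stage~2 uses, since they will be verified for a second class of functions in Section~\ref{sec:integral}. Let $h:\Z^K\to\R\cup\{+\infty\}$ have a finite nonempty domain, let $\A$ be any direction set, and put
\[
h_\mu(x):=h(x)+\mu^\top(b-Ax).
\]

\begin{definition}[Regular data]\label{def:regular}
Let $C\ge\max\{m+1,\kappa,|\A|\}$ be an integer. A point $\hat x$ and numbers $s_a\in\R\cup\{+\infty\}$, $a\in\A$, are \emph{$C$-regular} for $h$ if the following hold.
\begin{enumerate}
\item[(R1)] The point $\hat x$ minimizes $h$, and $1+\|b-A\hat x\|_1\le C$.
\item[(R2)] Let $x$ minimize some $h_\mu$, and let $B'$ have linearly independent columns from $\A$. If the integer program $\min\{h_\mu(y):Ay+B'\nu=b\}$ in the variables $(y,\nu)$ is feasible, it has an optimal solution with $\|y-x\|_1+\|\nu\|_1\le C(1+\|b-Ax\|_1)$.
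\item[(R3)] If $s_a<\infty$, $x\in\dom h$ and $\|x-\hat x\|_1\le C^5$, then some $x'$ satisfies $Ax'=Ax+a$, $\|x'-x\|_1\le C$ and $h(x')\le h(x)+s_a$.
\item[(R4)] If $\mu^\top a\le s_a$ for all $a\in\A$, then $h_\mu$ has a minimizer $x$ with $\|Ax-A\hat x\|_1\le C^{11}$.
\end{enumerate}
\end{definition}

\begin{algorithm}[h!]
\SetAlgoNoLine \small
\textbf{Input:} $C$-regular slopes $(s_a)_{a\in\A}$ and a penalty $P>0$\\[4pt]
Set $\bar s_a\leftarrow\min\{s_a,P\}$ if $a$ is a signed unit vector, and $\bar s_a\leftarrow s_a$ otherwise\;
Set $\A'\leftarrow\{a\in\A:\bar s_a<\infty\}$ and $\Pi\leftarrow\{\mu:\mu^\top a\le\bar s_a\ \forall a\in\A'\}$\;
For each $a\in\A'$, find $\mu_a\in\arg\min_{\mu\in\Pi}\mu^\top a$ and set $\omega_a\leftarrow\bar s_a-\mu_a^\top a$\;
For $k=1,\ldots,m$, choose $a_k\in\A'\setminus\mathrm{span}\{a_1,\ldots,a_{k-1}\}$ with least $\omega_{a_k}$\;
\textbf{Output:} $\bar\mu:=|\A'|^{-1}\sum_{a\in\A'}\mu_a$ and $B:=[a_1\cdots a_m]$
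\caption{Price correction and basis}
\label{alg:stage2}
\end{algorithm}

Condition (R3) at $x=\hat x$ gives $s_a\ge0$. The set $\Pi$ in Algorithm~\ref{alg:stage2} is therefore a polytope containing $0$, and $\omega_a$ is the largest slack of constraint $a$ on it. For all $a\in\A'$ and $\mu\in\Pi$,
\begin{align}
0\le\bar s_a\le\omega_a,\qquad|\mu^\top a|\le\omega_a,\qquad\bar s_a-\bar\mu^\top a\ge\omega_a/C.\label{eq:slack}
\end{align}
The first two statements follow from $\mu_a^\top a\le0\le\bar s_a$. For the third, the slack at $\bar\mu$ is an average of at most $C$ nonnegative slacks, one of which is $\omega_a$.

\begin{proposition}[Exactness]\label{prop:exact}
Let $\gamma:=\min_x\{h(x)+P\|b-Ax\|_1\}$, and let $R\ge C^{15}$ be an integer. The output of Algorithm~\ref{alg:stage2} satisfies
\begin{align}
h_{\bar\mu}(x)\ge\gamma\qquad\text{for all }x\in\dom h\text{ with }b-Ax\in RB\Z^m.\label{eq:exact}
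\end{align}
If $\hat x$ is the only minimizer of $h$, the inequality is strict whenever $Ax\ne b$.
\end{proposition}

\begin{proof}
Put $\sigma_k:=\omega_{a_k}$, so that $\sigma_1\le\cdots\le\sigma_m$. Let $B_k:=[a_1\cdots a_k]$ and
\[
Y_k:=\{y\in\dom h:b-Ay\in B_k\Z^k\}.
\]

\emph{Step~1: Each of $\pm a_j$ is a sum of at most $C^2$ vectors of $\A'$ whose values $\bar s$ add up to at most $C\sigma_j$.} For $a_j$ this follows from~\eqref{eq:slack}. For $-a_j$, LP duality gives $\xi\ge0$ with
\[
\sum_{a\in\A'}\xi_aa=-a_j,\qquad\sum_{a\in\A'}\xi_a\bar s_a=\max_{\mu\in\Pi}(-\mu^\top a_j)=\sigma_j-\bar s_{a_j}.
\]
Take $\xi$ basic. By~\eqref{eq:circuit}, there is a positive integer $q\le\kappa$ such that $q\xi$ is integral with entries at most $\kappa$. The representation $-a_j=(q-1)a_j+\sum_aq\xi_aa$ has at most $(m+1)\kappa$ terms, of total value at most $q\sigma_j$.

\emph{Step~2: $h\ge\gamma-C^3\sigma_k$ on $Y_k$.} Assume $Y_k\ne\varnothing$. By (R1) and (R2), $h$ attains its minimum over $Y_k$ at a point $y$ with
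\[
b-Ay=B_k\nu,\qquad\|y-\hat x\|_1+\|\nu\|_1\le C^2.
\]
By Step~1, $b-Ay$ is a sum of at most $C^2\|\nu\|_1$ vectors of $\A'$, of total value at most $C^3\sigma_k$. Starting from $y$, process these vectors in turn. If $\bar s_a=s_a$, move as in (R3). Otherwise $a$ is a signed unit vector with $\bar s_a=P$, and we skip it. Condition (R3) remains applicable, because the distance to $\hat x$ never exceeds $\|y-\hat x\|_1+C^3\|\nu\|_1\le C^5$. At the final point $z$, the residual $\|b-Az\|_1$ is at most the number of skipped vectors. Hence
\[
\gamma\le h(z)+P\|b-Az\|_1\le h(y)+C^3\sigma_k.
\]

\emph{Step~3: $h_\mu\ge\gamma-(C^{13}-1)\sigma_k$ on $Y_k$, for every $\mu\in\Pi$.} By (R4) and (R1), $h_\mu$ has a minimizer $x'$ with $1+\|b-Ax'\|_1\le C+C^{11}$. By (R2), $h_\mu$ attains its minimum over $Y_k$ at a point $y$ with $b-Ay=B_k\nu$ and $\|\nu\|_1\le C^2+C^{12}$. Step~2 and~\eqref{eq:slack} give
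\[
h_\mu(y)=h(y)+\mu^\top B_k\nu\ge\gamma-(C^3+C^2+C^{12})\sigma_k.
\]
This suffices, since $C\ge2$.

\emph{Step~4: Conclusion.} Let $x\in\dom h$ have $Ax-b=RB\nu$ with $\nu\in\Z^m$. If $\nu=0$, then~\eqref{eq:exact} holds by the definition of $\gamma$. Otherwise let $k$ be the last index with $\nu^k\ne0$, so that $x\in Y_k$. Let $\theta^\top$ be the $k$-th row of $B^{-1}$, multiplied by the sign of $\nu^k$. Then $\theta^\top(Ax-b)\ge R$. We claim that
\[
\mu:=\bar\mu+\sigma_kC^{-2}\theta\in\Pi.
\]
If $a\in\A'$ lies in the span of $a_1,\ldots,a_{k-1}$, then $\theta^\top a=0$. For any other $a\in\A'$, the greedy choice gives $\omega_a\ge\sigma_k$. Its constraint therefore has slack at least $\sigma_k/C$ at $\bar\mu$, while $|\theta^\top a|\le C$ by~\eqref{eq:inverse}. This proves the claim. Step~3 now yields
\[
h_{\bar\mu}(x)=h_\mu(x)+\sigma_kC^{-2}\theta^\top(Ax-b)\ge\gamma-(C^{13}-1)\sigma_k+C^{13}\sigma_k=\gamma+\sigma_k.
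\]
If $\hat x$ is the only minimizer, then (R3) gives $s_a>0$ for all $a$, and so $\sigma_k\ge\bar s_{a_k}>0$.
\end{proof}

\subsection{Main Theorem}

For complexity statements we use the input model of \citet[App.~B]{maggiar2026}. Each $f_i$ is given by a value oracle, a point of its domain, a common denominator of its values, and bounds on its domain and values. Polynomial time refers to oracle calls and bit operations, with all numbers encoded in binary. The existence statements hold for arbitrary real values.

\begin{theorem}[Main result]\label{thm:main}
Every instance of~\eqref{eq:problem} has an exact modulus $Q\le(2m\Delta)^{O(m)}$. If the instance is feasible, there is a price $\lambda$ with
\begin{align}
\min\{f(x):Ax=b\}=\min\big\{f(x)+\lambda^\top(b-Ax):Ax\equiv b\pmod Q\big\}.\label{eq:main}
\end{align}
Both $Q$ and $\lambda$ can be computed in polynomial time.

More precisely, let $K$, $\A$ and $\kappa$ be as in Section~\ref{sec:directions}, after any merging, and let
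\[
C:=4(K+2m)^2(m+1)^3\kappa^3.
\]
There is a nonsingular $B$ with columns in $\A$ such that $RB\Z^m$ is exact for every integer $R\ge C^{15}$.
\end{theorem}

\begin{proof}
\emph{Step~1: The data.} Let $(x^*,\hat\lambda)$ be an optimal primal-dual pair of the convex relaxation, and put $g(x):=f(x)+\hat\lambda^\top(b-Ax)$. Since $x^*$ minimizes $g^{**}$, Lemma~\ref{lem:standard}(c) gives a minimizer $\hat x\in\mathcal N(x^*)$ of $g$. Fix $P>\max g-\min g$ and $t:=C^5$.

Replace each agent's term in $g$ by its finite extension~\eqref{eq:extension}. Restrict the result to a box that contains $\X$ and all points within $\ell_\infty$ distance $2t+1$ of $\hat x$, and call it $h$. Then $h$ is a sum over the agents of $M$-convex functions with finite domains. It equals $g$ on $\X$ and exceeds $\max g$ elsewhere. Define
\begin{align}
s_a:=\min_{e:\,Ae=a}s_e(h;\hat x,t)=\min_{e:\,Ae=a}\partial_eh(\hat x+te),\label{eq:explicit}
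\end{align}
where $e$ ranges over exchanges and $\min\varnothing=+\infty$. The second equality is Lemma~\ref{lem:monotone}(b).

\emph{Step~2: Regularity.} Condition (R1) holds because $\|b-A\hat x\|_1\le m\kappa K$ by~\eqref{eq:image}.

For (R2), add one agent for each column $a$ of $B'$. It has the two columns $a$ and $0$, zero cost, and domain $\{(\tau,-\tau):|\tau|\le U\}$, where $U$ is large enough to admit every feasible $\nu$. This adds at most $2m$ variables and does not change $\A$. Lemma~\ref{lem:proximity}, applied at the minimizer $(x,0)$, gives (R2).

Condition (R3) follows from the definition of the slopes. For (R4), suppose that $\mu^\top a\le s_a$ for all $a\in\A$. Then $s_e(h_\mu;\hat x,t)\ge0$ whenever $Ae\ne0$. The same holds when $Ae=0$, since $\hat x$ minimizes $h$. Lemma~\ref{lem:localization} and~\eqref{eq:image} give a minimizer $x$ of $h_\mu$ with $\|Ax-A\hat x\|_1\le m\kappa K^2t\le C^6$.

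\emph{Step~3: Exactness.} Run Algorithm~\ref{alg:stage2}, and let $\lambda:=\hat\lambda+\bar\mu$ and $\Lambda:=RB\Z^m$. The quantity $h(x)+P\|b-Ax\|_1$ equals $f(x)=g(x)$ if $x$ is feasible for~\eqref{eq:problem}, and exceeds $\max g$ otherwise.

If~\eqref{eq:problem} is feasible, it follows that $\gamma=\Phi(b)$. Then~\eqref{eq:exact} and~\eqref{eq:dual} give $L_\Lambda(\lambda)=\Phi(b)$. If it is infeasible, then $\gamma>\max g$. In this case~\eqref{eq:exact} shows that $\bar\mu^\top(b-Ax)>0$ for all $x\in\X$ with $b-Ax\in\Lambda$, so $L_\Lambda(\tau\bar\mu)\to+\infty$ as $\tau\to\infty$. In both cases $\Lambda$ is exact.

Now merge all agents and set $Q:=C^{15}|\det B|$. Then $Q\Z^m\subseteq C^{15}B\Z^m$, so $Q$ is exact, with the same price. By~\eqref{eq:merged}, $Q\le(2m\Delta)^{O(m)}$.

\emph{Step~4: Computation.} Evaluating a merged function is an $M$-convex intersection problem, which is solvable in polynomial time \citep{iwata2005}. The pair $(x^*,\hat\lambda)$ is computable in polynomial time \citep[Thm.~3]{maggiar2026}. Finding $\hat x$ and evaluating $h$ are $M$-convex minimizations, also polynomial \citep{tamura2005}. Take $\kappa=\lfloor(2\sqrt m\Delta)^m\rfloor$, so that $t$ has polynomial encoding length. Formula~\eqref{eq:explicit} needs at most $2K^2$ values of $h$, and Algorithm~\ref{alg:stage2} solves at most $K^2+2m$ explicit linear programs. Finally, $K$ is at most the original number of variables.
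\end{proof}

\begin{corollary}[Zero residual]\label{cor:residual}
For a feasible instance, one can compute in polynomial time $\varepsilon>0$, $\hat x\in\X$, $\lambda$ and $Q\le(2m\Delta)^{O(m)}$ such that every minimizer of
\[
\sum_{i=1}^N\big[f_i(x_i)+\varepsilon\|x_i-\hat x_i\|_1-\lambda^\top A_ix_i\big]\quad\text{subject to}\quad\sum_{i=1}^NA_ix_i\equiv b\pmod Q
\]
satisfies $\sum_iA_ix_i=b$ and is optimal for~\eqref{eq:problem}.
\end{corollary}

\begin{proof}
Find $\hat\lambda$ and $\hat x$ as above, and lift $\hat x$ to a minimizer of $g$ in the unmerged variables. Choose $\varepsilon$ so that $\varepsilon\|x-\hat x\|_1$ is smaller on $\X$ than the reciprocal of the common denominator of $f$. Adding this term creates no new optimum of~\eqref{eq:problem}, and it makes $\hat x$ the only minimizer of $g$. Uniqueness survives merging and extension. The rest of the proof used the relaxation only through (R1), which still holds. The strict form of Proposition~\ref{prop:exact} excludes every point with $Ax\ne b$.
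\end{proof}

\begin{corollary}[Placement]\label{cor:placement}
In Example~\ref{ex:placement}, there is a threshold $(2n\ell)^{O(1)}$ above which every multiple of $\ell$ is an exact modulus.
\end{corollary}

\begin{proof}
Merge the agents of equal weight, so that $K\le n\ell$. The vectors of $\A$ are columns of a totally unimodular network matrix, each scaled by a divisor of $\ell$. Hence we may take $\kappa=\ell$, and every basis satisfies $\ell\Z^m\subseteq B\Z^m$.
\end{proof}

\begin{remark}[Supporting functions]
Let $\psi(r)$ be the minimum of $f(x)-\lambda^\top Ax$ subject to $Ax\equiv r\pmod Q$. For feasible $b$, Theorem~\ref{thm:main} says that
\[
\Phi(\beta)\ge\lambda^\top\beta+\psi(\beta\bmod Q)\quad\text{for all }\beta\in\Z^m,\qquad\text{with equality at }\beta=b.
\]
At every point of its domain, the value function is thus supported by a linear function plus a term of period at most $(2m\Delta)^{O(m)}$. The inequality is valid for all right-hand sides, so it can serve as a tight Benders cut when the capacities are themselves decisions.
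\end{remark}

\section{A Matching Lower Bound}

The lattice $Q\Z^m$ of Theorem~\ref{thm:main} has index $(2m\Delta)^{O(m^2)}$, whereas Gomory's group has order at most $(\sqrt m\Delta)^m$. We now show that the larger exponent is necessary.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that, whenever $m\Delta$ is sufficiently large, some feasible instance of~\eqref{eq:problem} has no exact lattice of index less than $(m\Delta)^{cm^2}$. The instance can be taken to be a $0/1$ linear program.
\end{theorem}

\begin{proof}
\emph{Step~1: Two distant optima.} Let $A\in\Z^{m\times(m+1)}$ have rank $m$, and let $z$ generate its integer kernel. After changing signs of columns, $z\ge0$. Take $b=0$ and
\[
f(x):=\sum_jp_j\,|2x^j-z^j|\quad\text{for }-z\le x\le2z,\qquad p_j:=(1+\|z\|_1)^j.
\]
The feasible points are $-z,0,z,2z$, and both $0$ and $z$ are optimal.

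To obtain a $0/1$ linear program, write $x^j+z^j$ as a sum of $3z^j$ binary variables whose costs are the successive increments of the $j$-th term. These increments are nondecreasing and $Az=0$, so the value function changes only by a constant. A binary variable with column $a$ is an $M$-convex agent with domain $\{(1,0),(0,1)\}$ and columns $a$ and $0$. Exactness depends only on the value function, so we continue to work with $f$.

\emph{Step~2: Counting residues.} Let $\Lambda$ be exact. The function $L_\Lambda$ is a minimum of finitely many affine functions and is bounded above, so some $\lambda$ attains $L_\Lambda(\lambda)=f(0)$. Let $d$ be an integer vector with $Ad\in\Lambda$ and $|d^j|\le z^j/2$ for all $j$. Then
\[
f(\pm d)=f(0)\mp2p^\top d,\qquad f(z\pm d)=f(0)\pm2p^\top d.
\]
All four points are admissible in~\eqref{eq:dual}. The first two force $\lambda^\top Ad=-2p^\top d$, and the last two force $\lambda^\top Ad=2p^\top d$. Thus $p^\top d=0$, and the choice of $p$ gives $d=0$. Consequently $x\mapsto Ax+\Lambda$ is injective on the integer points with $0\le x\le z/2$, and
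\begin{align}
[\Z^m:\Lambda]\ge\prod_j\max\{1,z^j/2\}.\label{eq:index}
\end{align}

\emph{Step~3: The matrix.} If $\Delta\ge m$, use the equations $x^{j+1}=\Delta x^j$. The entries of $z$ are $1,\Delta,\ldots,\Delta^m$. For $\Delta\ge4$, the bound~\eqref{eq:index} is at least $\Delta^{m^2/2}\ge(m\Delta)^{m^2/4}$.

If $\Delta<m$, let $r:=\lceil m/2\rceil$. \citet{alon1997} construct nonsingular $0/1$ matrices $W$ of order $r$ whose inverse has an entry of absolute value $r^{(1/2+o(1))r}$, say in position $(j,l)$. Use the $r$ equations $Wx=\tau\chi_l$ in the variables $(x,\tau)$, and $m-r$ further equations that each set a new variable equal to $x^j$. The coordinate $\tau$ of $z$ is a nonzero integer. For large $m$, at least $m/2$ entries of $z$ therefore have absolute value at least $r^{r/3}$. The bound~\eqref{eq:index} is then $m^{\Omega(m^2)}=(m\Delta)^{\Omega(m^2)}$.
\end{proof}

\section{Integrally Convex Agents}\label{sec:integral}

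\subsection{Motivation}

\citet[Rem.~5]{maggiar2026} ask how much of their scheme survives for integrally convex functions \citep{favati1990}. This class contains the $M$-, $M_2$- and $L^\natural$-convex functions, but it is not closed under merging. We show that a small exact modulus still exists when each agent has few variables. The argument covers a somewhat larger class.

\begin{definition}[$H$-Convexity]
Let $H=-H\subset\Z^n$ be finite and contain the unit vectors. A function on $\Z^n$ is \emph{$H$-convex} if it is the restriction of a convex function $F$ whose domain is a finite union of polytopes $\{x:p^\top x\le\beta_p\ \forall p\in H\}$, on each of which $F$ is affine. Two vectors $d,d'$ are \emph{compatible} if $(p^\top d)(p^\top d')\ge0$ for all $p\in H$.
\end{definition}

The envelope of an integrally convex function with finite domain is affine on translates of $0/1$ polytopes that cover its domain. There are finitely many $0/1$ polytopes in $\R^n$, so all these functions are $H_n$-convex for one set $H_n$. The class is also closed under adding linear constraints with rows in $H$. It therefore includes the bricks of $n$-fold integer programs with separable convex objectives.

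\subsection{Exact Moduli for \texorpdfstring{$H$}{H}-Convex Agents}

The next inequality is familiar for separable convex functions, where it underlies optimality criteria based on test sets \citep{murota2004}.

\begin{lemma}[Compatible steps]\label{lem:compatible}
If $g$ is $H$-convex and $d,d'\in\Z^n$ are compatible, then for all $x\in\Z^n$,
\[
g(x+d)+g(x+d')\le g(x)+g(x+d+d').
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:compatible}.
\end{proof}

\begin{theorem}[Agents of bounded dimension]\label{thm:integral}
For each $H$ there is a constant $c$ such that every instance of~\eqref{eq:problem} with $H$-convex agents has an exact modulus $Q\le(cm\Delta)^{O(m)}$. In particular, this holds for integrally convex agents in $n$ variables, with $c$ depending only on $n$.
\end{theorem}

\begin{proof}
For $d\in\Z^n$, consider the cone $\{d':p^\top d'\ge0\text{ for all }p\in H\text{ with }p^\top d\ge0\}$. It contains $d$, and its elements are pairwise compatible. There are finitely many such cones. By Gordan's lemma, there is a finite set $\mathcal G\subset\Z^n\setminus\{0\}$ such that every $d\in\Z^n$ is a sum of elements of $\mathcal G$ from its own cone. A \emph{move} is an element of $\mathcal G$ applied to one agent. We always decompose differences of points into moves in this way, agent by agent. Since $H$ contains the unit vectors, no cancellation occurs in these sums.

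Let $c\ge2$ be an integer that bounds $|\mathcal G|$, the $\ell_1$ norms in $\mathcal G$ and the $\ell_\infty$ norms in $H$. Put
\[
\delta:=c\Delta,\qquad\A:=\{-\delta,\ldots,\delta\}^m\setminus\{0\},\qquad Z:=(2m\delta+1)^m,\qquad C:=2c^2m^2\delta Z.
\]
The image of a move lies in $\A\cup\{0\}$. Also $|\A|\le Z$, and we may take $\kappa\le Z$. Let $(x^*,\hat\lambda)$ be an optimal primal-dual pair of the relaxation with the envelopes $f_i^{**}$, and set $h(x):=f(x)+\hat\lambda^\top(b-Ax)$. We construct $C$-regular data for $h$.

\emph{Condition (R1).} Each $x_i^*$ is a convex combination $\sum_y\alpha_yy$ of minimizers of agent $i$'s term in $h$. Choose one with least $\sum_y\alpha_y\|y\|_2^2$, and let $y,y'$ be in its support. If a move $e$ occurred twice in $y'-y$, then $y+e$ and $y'-e$ would be minimizers by Lemma~\ref{lem:compatible}. They would have the same sum as $y$ and $y'$, and a smaller sum of squared norms. So $y'-y$ consists of at most $c$ moves.

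Passing to a basic solution for the weights preserves the coupling and leaves at most $m$ agents with more than one support point \citep[Prop.~2.2]{maggiar2026}. Choosing a support point for each agent gives a minimizer $\hat x$ with $\|b-A\hat x\|_1\le cm^2\delta$.

\emph{Condition (R2).} We follow the argument of \citet{eisenbrand2020}. Choose an optimal $(y,\nu)$ with least $\|y-x\|_1+\|\nu\|_1$. Decompose $y-x$ into moves and $\nu$ into signed unit vectors. Their images under $A$ and $B'$ form a family with sum $b-Ax$ and entries bounded by $\delta$.

No nonempty subfamily sums to zero. Otherwise, let $d$ be the sum of its moves. Lemma~\ref{lem:compatible} gives $h_\mu(y-d)+h_\mu(x+d)\le h_\mu(y)+h_\mu(x)$, and so $h_\mu(y-d)\le h_\mu(y)$. Deleting the subfamily would produce a closer optimum.

Append $\|b-Ax\|_1$ signed unit vectors to make the total zero, and split the result into minimal zero-sum families. Each contains an appended vector. By the Steinitz lemma \citep{grinberg1980}, each can be ordered so that its partial sums have $\ell_\infty$ norm at most $m\delta$. These sums are distinct by minimality, so each family has at most $Z$ members. Thus $\|y-x\|_1+\|\nu\|_1\le cZ\|b-Ax\|_1$.

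\emph{Conditions (R3) and (R4).} Let $t:=C^5$ and, with $e$ ranging over moves, define
\[
s_a:=\max_{x\in\X,\ \|x-\hat x\|_1\le t}\ \ \min_{e:\,Ae=a}\partial_eh(x).
\]
Then (R3) holds by definition. Suppose that $\mu^\top a\le s_a$ for all $a\in\A$, and let $y$ be a minimizer of $h_\mu$ closest to $\hat x$. Every move $e$ of $y-\hat x$ satisfies $h_\mu(y)<h_\mu(y-e)$. We claim that each $a\in\A$ is the image of at most $c^2t^2$ of these moves.

Suppose not, and let $x\in\X$ satisfy $\|x-\hat x\|_1\le t$. We find among these moves one with image $a$, say $e$ on agent $i$, that is compatible with $y_i-e-x_i$. If one of them belongs to an agent with $x_i=\hat x_i$, it will do. Otherwise they all belong to at most $t$ agents, so some move $e$ occurs more than $ct$ times on one agent $i$. For every $p\in H$ with $p^\top e>0$, we then have
\[
p^\top(y_i-e-x_i)\ge ct-|p^\top(x_i-\hat x_i)|\ge0,
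\]
as required. Lemma~\ref{lem:compatible} gives $\partial_eh_\mu(x)\le h_\mu(y)-h_\mu(y-e)<0$. Since $x$ was arbitrary, $s_a<\mu^\top a$, a contradiction. The claim yields $\|Ay-A\hat x\|_1\le Zc^2t^2m\delta\le C^{11}$.

Apply Proposition~\ref{prop:exact} with $P>\max h-\min h$. As in Step~3 of the proof of Theorem~\ref{thm:main}, the modulus $Q:=C^{15}|\det B|\le(cm\Delta)^{O(m)}$ is exact.
\end{proof}

\begin{remark}[Where $M$-convexity is needed]
The dependence on $n$ cannot be removed, even for $m=\Delta=1$. Let $q:=\mathrm{lcm}(1,\ldots,U)$. Take one agent with zero cost on the integrally convex set $\{0,\mathbf 1\}\subset\Z^{2q}$, and a slack $\tau\in[-q,q]$ of cost $|\tau|$. Couple them by $\mathbf 1^\top x+\tau=q$. The optimum is $q$, while the dual value is $0$ for every modulus $Q\le U$. The same happens for the domain $\{(0,0),(2q,1)\}$ and the coupling $x^1+\tau=q$. Convex extensibility alone therefore gives no bound even in dimension two.
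\end{remark}

\section{Conclusion}

For $M$-convex agents coupled by $m$ integer equations, the gap left by linear prices is closed by a congruence modulo $(2m\Delta)^{O(m)}$, for any number of agents of any dimension. The price and the modulus are computed in polynomial time from marginal costs around a solution of the convex relaxation. The order of the resulting group is optimal up to the constant in the exponent.

These results do not make~\eqref{eq:problem} polynomially solvable, since its difficulty passes to the congruence-constrained subproblem. Our explicit constants are also far too large for computation, and the true constant in the exponent remains open. It would be useful to know whether much smaller groups suffice for randomly perturbed costs, as the instances of Theorem~\ref{thm:lower} rely on a tie between two distant optima.

\appendix

\section{Proof of Lemma~\ref{lem:compatible}}\label{app:compatible}

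We may assume that $g(x)$ and $g(x+d+d')$ are finite. On the unit square, define the convex function $\varphi(s,t):=F(x+sd+td')$. Its domain is a finite union of possibly degenerate polygons, on each of which $\varphi$ is affine. They are defined by inequalities whose normals are coordinate vectors or have the form $(p^\top d,p^\top d')$. By compatibility, each such normal is nonnegative or nonpositive.

\emph{(i) The domain is the whole square.} The domain is a convex polygon containing $(0,0)$ and $(1,1)$. It is not the diagonal, because inequalities with these normals cannot define a segment of direction $(1,1)$. So it is two-dimensional, and each of its edges overlaps an edge of one of the pieces. It is therefore an intersection of half-planes with nonnegative or nonpositive normals. Any such half-plane that contains $(0,0)$ and $(1,1)$ contains the square.

\emph{(ii) Increasing differences.} The function $\varphi$ is continuous, and it is affine on each region of a finite arrangement of lines with normals $\eta\ge0$. By continuity and convexity, crossing a line in the direction of $\eta$ changes the gradient by a nonnegative multiple of $\eta$. For all but finitely many $s$, the upward path $t\mapsto(s,t)$ crosses the lines one at a time, each in the direction of its normal. Thus $\partial\varphi/\partial s$ is nondecreasing along this path. Integrating over $s$ gives
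\[
\varphi(1,0)-\varphi(0,0)\le\varphi(1,1)-\varphi(0,1),
\]
which is the stated inequality.\qed

\end{document}
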